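\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A short proof of the convergence of gradient descent
for one-layer neural networks with fixed biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maci\`a and Nakamura proved that gradient descent for a one-hidden-layer ReLU network with
fixed biases converges for every square integrable target. We give a proof which consists of
two elementary inequalities and Taylor's formula. It uses no spectral theory, no compactness,
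no orthogonal decomposition and no information on the kernels of the operators involved.
The same inequalities give the convergence of the parameters, the spectral bias property, and
the convergence for the discrete and FReX models. We also correct the hypothesis of the
accompanying estimate on the rate of convergence.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study the training of the network
\[
g(x)=\int_0^1 \psi(z)Y(x-z)\,dz+b+cx,\qquad x\in I=[0,1],
\]
where $Y(z)=\max(0,z)$ is the ReLU activation. The biases $z$ are fixed, and the parameters
$(\psi,b,c)$ are fitted to a target $f$ by gradient descent for the squared $L^2$ loss.
The main theorem of Maci\`a and Nakamura \cite[Theorem~1]{MN} states that, for a small learning
rate, the outputs $g_n$ converge to $f$ in $L^2(I)$ for every $f\in L^2(I)$ and every initial
condition. The loss need not have a minimizer, and so the parameters need not converge.
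Their proof shows that the operator governing the iteration is injective, diagonalizes it by the
Hilbert--Schmidt theorem, and applies dominated convergence to the eigenfunction expansion of the
error $e_n=f-g_n$.

Our purpose is to prove this theorem with as little as possible. We start from the most basic fact
about gradient descent: the loss decreases, and the gradient tends to zero. In the present model
this says that $e_n$ is bounded and becomes orthogonal, in the limit, to each function that the
network represents. We then observe that the symmetry of the iteration gives
\begin{equation}\label{eq-doubling}
\norm{e_n}^2=\jap{e_0,e_{2n}}.
\end{equation}
Thus the error has to be tested against only one fixed function, namely $e_0$. This function is
close to a polynomial, and the network represents every polynomial. Hence the loss tends to zero.

Section~\ref{s-cont} contains this proof, which is valid on an interval of learning rates twice as
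long as the one used in \cite{MN}. The rest of the paper is not needed for it, and shows that the
same inequalities give the other convergence theorems of \cite{MN}. One of these, the rate estimate
\cite[Theorem~4]{MN}, does not hold as stated; we give a counterexample and prove a corrected
version. The discrete model is treated in Section~\ref{s-disc}. In Section~\ref{s-obs} we compare
the proof with the known ones and derive the spectral bias property. Section~\ref{s-frex} deals with
the activation $\mathrm{FReX}(x)=e^{-|x|}$ proposed in \cite{MN}.

The iteration is an instance of the method of Landweber \cite{Landweber}, Fridman \cite{Fridman} and
Bialy \cite{Bialy} for linear equations of the first kind. Its convergence, the longer interval of
learning rates and the rates under range conditions are all classical; see \cite[Chapter~6]{EHN}.
Proofs without spectral theory can be obtained from von Neumann's and Kakutani's arguments for
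products of projections \cite{vN,Halperin,NS}, and from the potential functions of convex
optimization \cite{BG}. The closest to ours is von Neumann's, from which we take the idea behind
\eqref{eq-doubling}. That symmetry turns weak convergence of the powers of an operator into strong
convergence is also well known; see, for example, \cite[Section~5]{GLN}. Our contribution is thus
a shorter route through classical ingredients. For the spectral bias, we refer to Rahaman et al.\
\cite{Rahaman} and, for the fourth-power law in ReLU networks with fixed biases, to Hong, Siegel, Tan
and Xu \cite{HSTX} and Zhang, Zhao, Zhong and Zhou \cite{ZZZZ}.

%%%%%%%%%%%%%%%%%%%%%%%
\section{The continuous model}\label{s-cont}

\subsection{The network}

All spaces are real. The parameters $\f=(\psi,b,c)$ belong to $\W=L^2(I)\oplus\re^2$, and the output
of the network is
\[
T\f(x)=\int_0^x (x-z)\psi(z)\,dz+b+cx,\qquad x\in I.
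\]
By the Cauchy--Schwarz inequality, $|T\f(x)|^2\le (x^3/3+1+x^2)\norm{\f}^2$. Hence
$T:\W\to L^2(I)$ is bounded, with $\norm{T}^2\le 17/12$. Its adjoint is
\begin{equation}\label{eq-adjoint}
T^*u=\biggl(z\mapsto\int_z^1 (x-z)u(x)\,dx,\ \int_0^1u(x)\,dx,\ \int_0^1xu(x)\,dx\biggr).
\end{equation}
Taylor's formula with integral remainder reads
\begin{equation}\label{eq-Taylor}
h=T\bigl(h'',h(0),h'(0)\bigr).
\end{equation}
It holds for all $h$ in the Sobolev space $H^2(I)$, but for the main theorem we need it only for
polynomials.

\subsection{Convergence of gradient descent}

The gradient of the loss $\norm{f-T\f}^2$ is $-2T^*(f-T\f)$. Gradient descent with learning rate
$\e$ is therefore
\begin{equation}\label{eq-GD}
g_n=T\f_n,\qquad \f_{n+1}=\f_n+2\e T^*(f-g_n),\qquad n=0,1,\dots.
\end{equation}
The following is \cite[Theorem~1]{MN}, which is proved there for $0<\e<\frac12\norm{T}^{-2}$.
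Note that every $\e\in(0,12/17)$ is admissible below.

\begin{thm}\label{t-main}
Let $0<\e<\norm{T}^{-2}$. For all $f\in L^2(I)$ and $\f_0\in\W$, we have $\norm{f-g_n}\to0$ as
$n\to\infty$.
\end{thm}

\begin{proof}
Let $e_n=f-g_n$. By \eqref{eq-GD}, $e_{n+1}=Se_n$, where $S=1-2\e TT^*$.
With $\kappa=4\e(1-\e\norm{T}^2)>0$, we have for every $u$
\begin{equation}\label{eq-first}
\norm{Su}^2=\norm{u}^2-4\e\norm{T^*u}^2+4\e^2\norm{TT^*u}^2\le\norm{u}^2-\kappa\norm{T^*u}^2.
\end{equation}
So $\norm{e_n}^2$ decreases to a limit $\ell\ge0$, and
$\kappa\norm{T^*e_n}^2\le\norm{e_n}^2-\norm{e_{n+1}}^2\to0$.
Since $S$ is symmetric, we have for every $\chi\in\W$
\begin{equation}\label{eq-second}
\begin{split}
\norm{e_n}^2=\jap{e_0,e_{2n}}&=\jap{e_0-T\chi,e_{2n}}+\jap{\chi,T^*e_{2n}}\\
&\le\norm{e_0-T\chi}\,\norm{e_0}+\norm{\chi}\,\norm{T^*e_{2n}}.
\end{split}
\end{equation}
Letting $n\to\infty$ gives $\ell\le\norm{e_0-T\chi}\,\norm{e_0}$. By \eqref{eq-Taylor}, $T\chi$ can
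be any polynomial. Polynomials are dense in $L^2(I)$, and hence $\ell=0$.
\end{proof}

\subsection{Convergence of the parameters}

From now on we always assume $0<\e<\norm{T}^{-2}$, we keep the notation $e_n$, $S$, $\kappa$, and we
set $R=1-2\e T^*T$. If $f=T\f$, then \eqref{eq-GD} gives
\begin{equation}\label{eq-param}
\f-\f_n=R^n(\f-\f_0).
\end{equation}
Since $\norm{T^*}=\norm{T}$, we may exchange $T$ and $T^*$ in the above proof. In particular,
\eqref{eq-first} becomes
\begin{equation}\label{eq-firstR}
\norm{R\chi}^2\le\norm{\chi}^2-\kappa\norm{T\chi}^2.
\end{equation}
None of this depends on the form of $T$, and we record the general statement for later use.

\begin{lem}\label{l-general}
Let $T$ be a bounded operator with dense range between two Hilbert spaces, and define $g_n$, $\f_n$ by
\eqref{eq-GD}. Then $g_n\to f$. If moreover $T$ is injective and $f=T\f$, then $\f_n\to\f$.
\end{lem}

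\begin{proof}
The proof of Theorem~\ref{t-main} shows that $S^ne_0\to0$ for every $e_0$ whenever $\Ran T$ is dense.
If $T$ is injective, then $\Ran T^*$ is dense, because $(\Ran T^*)^\perp=\Ker T$. The same statement
for $T^*$ then shows that the right-hand side of \eqref{eq-param} tends to zero.
\end{proof}

We return to the ReLU network and obtain \cite[Theorem~3]{MN}.

\begin{thm}\label{t-param}
For $f\in H^2(I)$, the parameters $\f_n$ tend to $\f=(f'',f(0),f'(0))$ in $\W$.
\end{thm}

\begin{proof}
We have $f=T\f$ by \eqref{eq-Taylor}. The operator $T$ is injective, since $h=T(\psi,b,c)$ satisfies
$h(0)=b$, $h'(0)=c$ and $h''=\psi$ almost everywhere. Lemma~\ref{l-general} applies.
\end{proof}

A rate of convergence follows by summing \eqref{eq-firstR}.

\begin{thm}\label{t-rate}
Suppose $f=T\f$ and $\f-\f_0=(T^*T)^k\eta$, where $\eta\in\W$ and $k\ge1$ is an integer. Then
\[
\norm{\f-\f_n}\le\Bigl(\frac{2k}{\kappa n}\Bigr)^k\norm{\eta},\qquad n\ge1.
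\]
\end{thm}

\begin{proof}
Let $\chi\in\W$. Since $TR=ST$ and $\norm{S}\le1$, the sequence $\norm{TR^i\chi}$ is nonincreasing.
Summing \eqref{eq-firstR} over the vectors $\chi,R\chi,\dots,R^m\chi$, we obtain
\begin{equation}\label{eq-rate}
\norm{S^mT\chi}^2=\norm{TR^m\chi}^2\le\frac{\norm{\chi}^2}{\kappa(m+1)}.
\end{equation}
Now take $m=\lfloor n/(2k)\rfloor$ and write
\[
R^n(T^*T)^k=R^{n-2km}\bigl((TR^m)^*(TR^m)\bigr)^k.
\]
As $\norm{R}\le1$ and $m+1>n/(2k)$, the claim follows from \eqref{eq-param} and \eqref{eq-rate}.
\end{proof}

\begin{rem}\label{r-counter}
In \cite[Theorem~4]{MN} the rate $O(n^{-k})$ is asserted for all $f\in H^{2+4k}(I)$ and
$\psi_0\in H^{4k}(I)$. The proof there uses that $\f$ and $\f_0$ lie in $\Ran (T^*T)^k$, and this case
is covered by Theorem~\ref{t-rate}. Smoothness alone is not sufficient. Take $f(x)=x^2/2$ and
$\f_0=0$, so that $\f=(1,0,0)$ and $\norm{e_n}\le\norm{f}\le1$. By \eqref{eq-adjoint}, \eqref{eq-GD}
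and the Cauchy--Schwarz inequality, the first component of $\f_n$ satisfies
$|\psi_n(z)|\le2\e n(1-z)^{3/2}$. This is at most $1/2$ when $1-z\le(4\e n)^{-2/3}$, and therefore
\[
\norm{\f-\f_n}\ge\tfrac12(4\e n)^{-1/3}\qquad\text{whenever }4\e n\ge1.
\]
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%
\section{The discrete model}\label{s-disc}

Let $t_j=j/N$ for $j=0,\dots,N$, and let $\mathfrak{X}$ be the space of continuous piecewise linear
functions on $I$ with these nodes. The parameters are $\f=(w,b,c)\in\W_N=\re^{N-1}\oplus\re^2$.
As in \cite[Section~3]{MN}, the norms and the network $T:\W_N\to\mathfrak{X}$ are given by
\begin{gather*}
\norm{f}^2=\frac1N\sum_{j=0}^N f(t_j)^2,\qquad
\norm{\f}^2=\frac1N\sum_{j=1}^{N-1}w_j^2+b^2+c^2,\\
T\f(x)=\frac1N\sum_{j=1}^{N-1}w_jY(x-t_j)+b+cx.
\end{gather*}
We define $g_n$ and $\f_n$ by \eqref{eq-GD} with this $T$. The first of our two inequalities is then
enough to prove \cite[Theorem~6]{MN}.

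\begin{thm}\label{t-disc}
The operator $T$ is invertible. If $0<\e<\norm{T}^{-2}$, then $g_n\to f$ and $\f_n\to T^{-1}f$ at a
geometric rate, for all $f\in\mathfrak{X}$ and $\f_0\in\W_N$.
\end{thm}

\begin{proof}
An element of $\mathfrak{X}$ is specified by its value at $0$, its initial slope, and the jumps of its
slope at $t_1,\dots,t_{N-1}$. For $T\f$ these numbers are $b$, $c$ and $w_j/N$, so $T$ is invertible.
By \eqref{eq-first} and \eqref{eq-firstR},
\begin{equation}\label{eq-geometric}
\max\bigl(\norm{S}^2,\norm{R}^2\bigr)\le1-\kappa\norm{T^{-1}}^{-2}<1.
\end{equation}
We conclude by $e_n=S^ne_0$ and \eqref{eq-param}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Further observations}\label{s-obs}

In this section $T$ is again the operator of Section~\ref{s-cont}.

\subsection{Comparison with the known proofs}

We know of four other ways to obtain Theorem~\ref{t-main}. The last three are general arguments, which
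we describe as they would apply to this model.

\begin{enumerate}
\item The spectral proof \cite{MN,EHN} needs a spectral decomposition of $TT^*$, dominated convergence,
and the fact that $\Ker T^*=\{0\}$. The last is obtained by differentiating \eqref{eq-adjoint} twice for
an arbitrary $u\in L^2(I)$.

\item Von Neumann's argument \cite{vN} uses \eqref{eq-first} and the symmetry of $S$ to show that
$(e_{2n})$ is a Cauchy sequence. One then obtains a limit by completeness, shows that it lies in
$\Ker T^*$, and proves that $\Ker T^*=\{0\}$.

\item Kakutani's argument \cite{Halperin,NS} applies \eqref{eq-first} to all orbits to show that
$S^n\to0$ on $\Ran(1-S)=\Ran TT^*$, and extends this to the closure. One must then show that $\Ran TT^*$
is dense, which is done through the projection theorem and $\Ker TT^*=\Ker T^*=\{0\}$.

\item The potential function argument \cite{BG} adds to \eqref{eq-first} a second one-step estimate, for
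the distance from $\f_n$ to a comparison point. The two are combined, using convexity and weights
depending on $n$, and summed over $n$. One finishes with the density of $\Ran T$, as we do.
\end{enumerate}

The three elementary arguments share their first step \eqref{eq-first} with ours, so the gain over them
is smaller than the gain over the spectral proof. It consists in replacing their subsequent steps by the
single application of the Cauchy--Schwarz inequality in \eqref{eq-second}, which leads directly to the
approximation of $e_0$ by the network. We follow only the sequence $e_n$, we construct no limit in a
function space, and we need no estimate on the parameters.

\subsection{Spectral bias}

In \cite[Section~4.3]{MN} the spectral bias is read off from the eigenvalues of $TT^*$. Our inequalities
give it directly for the Fourier modes $v_j(x)=\sqrt2\cos(\pi jx)$, $j\ge1$, which have norm one.

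\begin{thm}\label{t-bias}
If $e_0=v_j$, then for all $n\ge0$,
\[
1-\frac{44\,\e n}{(\pi j)^4}\le\norm{e_n}^2\le\frac{(\pi j)^4+2}{\kappa(n+1)}.
\]
\end{thm}

\begin{proof}
Let $\omega=\pi j$. By \eqref{eq-Taylor}, $v_j=T(-\omega^2v_j,\sqrt2,0)$, so \eqref{eq-rate} gives the
upper bound. Integrating by parts in \eqref{eq-adjoint}, we find
\begin{equation}\label{eq-cos}
T^*v_j=\sqrt2\,\omega^{-2}\bigl((-1)^j-\cos\omega z,\ 0,\ (-1)^j-1\bigr),
\end{equation}
and hence $\norm{T^*v_j}^2\le2\omega^{-4}(\frac32+4)=11\omega^{-4}$. Since $T^*e_m=R^mT^*v_j$ and
$\norm{R}\le1$, the equality in \eqref{eq-first} shows that each step lowers the loss by at most
$4\e\norm{T^*e_m}^2\le44\,\e\omega^{-4}$.
\end{proof}

For $\e\le\frac12\norm{T}^{-2}$ we have $\kappa\ge2\e$. Halving the loss then requires
$\e n\ge(\pi j)^4/88$, and is achieved once $\e n\ge(\pi j)^4+2$. Thus the highest frequency learned in
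$n$ steps is of order $(\e n)^{1/4}$, in agreement with \cite{MN}.

\begin{rem}
Formula \eqref{eq-cos} also gives the asymptotics of the eigenvalues $\lambda_j$ of $TT^*$. Define $B$ on
the orthonormal basis $1,v_1,v_2,\dots$ by $B1=0$ and $Bv_j=(\pi j)^{-2}v_j$. For every $u$, the vector
$T^*u+(Bu,0,0)$ lies in the span of $(1,0,0)$, $(0,0,1)$ and $T^*1$. Hence $TT^*-B^2$ has finite rank.
By the min--max principle, the eigenvalues of $TT^*$ and $B^2$ interlace up to a fixed shift of the
index, and so $\lambda_j\sim(\pi j)^{-4}$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Gradient descent with the FReX activation}\label{s-frex}

Let $Z(x)=e^{-|x|}$. The convergence theorems for this activation are proved in \cite{MN} by Fourier
analysis. As we have not used compactness, they need no new argument here. In both models, the iteration
is \eqref{eq-GD} with the appropriate $T$.

\subsection{The continuous model}

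Let $T\f=Z*\f$ on $L^2(\re)$. The next result is \cite[Theorem~7]{MN}, where $\e<1/8$ is assumed.

\begin{thm}
Let $0<\e<1/4$ and $f,\f_0\in L^2(\re)$. Then $g_n\to f$ in $L^2(\re)$. If $f\in H^2(\re)$, then also
$\f_n\to\frac12(f-f'')$ in $L^2(\re)$.
\end{thm}

\begin{proof}
The operator $T$ is symmetric, and $\norm{T}\le\norm{Z}_{L^1}=2$. For $h\in H^2(\re)$, two integrations
by parts on each side of the corner of $Z$ give $T(h-h'')=2h$. So $\Ran T$ is dense, and
$\Ker T=(\Ran T)^\perp=\{0\}$. Both claims follow from Lemma~\ref{l-general}.
\end{proof}

\subsection{The discrete model}

Let $\tau=1/N$. On $\ell^2(\tau\ze)$, with $\norm{\f}^2=\tau\sum_t\f(t)^2$, we set
\[
T\f(z)=\tau\sum_{t\in\tau\ze}Z(z-t)\f(t),\qquad
\beta_N=\tau\sum_{t\in\tau\ze}Z(t)=\tau\coth(\tau/2).
\]
The next result contains \cite[Theorem~10]{MN}.\footnote{The bound on $\e$ is printed there in terms of a
constant $b_N$ which tends to $1$. We read it as $\e<1/(2\beta_N^2)$, our $\beta_N$ being equal to that of
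\cite[Lemma~9]{MN}. Indeed $\norm{T}=\beta_N>2$, and the powers of $S$ are unbounded if
$\e>\beta_N^{-2}$.}

\begin{thm}
The operator $T$ has a bounded inverse. If $0<\e<\beta_N^{-2}$, then $g_n\to f$ and $\f_n\to T^{-1}f$ at a
geometric rate, for all $f,\f_0\in\ell^2(\tau\ze)$.
\end{thm}

\begin{proof}
The triangle inequality gives $\norm{T}\le\beta_N$. Consider the bounded operator
\[
Du(z)=\frac{2\cosh(\tau)\,u(z)-u(z+\tau)-u(z-\tau)}{2\tau\sinh\tau}.
\]
We have $DZ(0)=1/\tau$, and $DZ(z)=0$ at the other points of $\tau\ze$. Hence $DT=TD=1$, and
\eqref{eq-geometric} applies as before.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}

We have proved the convergence theorem of Maci\`a and Nakamura, for all $L^2$ targets and all initial
parameters, from the inequalities \eqref{eq-first} and \eqref{eq-second}. Three points emerge from the
argument.
\begin{itemize}
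\item Each hypothesis has one role. The bound on the learning rate makes the gradient tend to zero,
symmetry reduces the loss to a single inner product with $e_0$, and the activation supplies a dense set of
representable functions.
\item The exact order of the identity $Y''=\delta$ matters only for the speed of learning. It produces the
fourth power in Theorem~\ref{t-bias}.
\item On an interval, fast convergence of the parameters depends on the boundary behavior of the target
as well as on its smoothness, as Remark~\ref{r-counter} shows.
\end{itemize}
The identity \eqref{eq-doubling} relies on the same symmetric operator being applied at every step.
Stochastic gradient descent, whose analysis is raised as a question in \cite{MN}, would require a
substitute for it.

%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
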